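\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
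\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}

\title{Power Laws for the Delay-Drift Margin of Filtered PID Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-pass filter with time constant $T$ on the derivative action protects a PID loop against infinitesimal modelling errors. We determine how fast the input delays of a multivariable time-delay system may then vary. We assume that the unfiltered loop is stable for all constant delays in a box of positive values, that it satisfies the Hale--Silkowski condition, and that its high-frequency gain matrices have no common invariant subspace. To these matrices we associate numbers $\gamma_1\le\gamma_2\le\cdots$, where $\gamma_d$ is a supremum of spectral radii over solvable groups of unitary matrices of derived length at most $d$. The first number is the Hale--Silkowski radius, and the limit is the optimal value of a classical linear matrix inequality. If $\gamma_d<1<\gamma_{d+1}$, then for small $T$ the largest tolerable rate of variation of the delays lies between $T^{1/d}|\ln T|^{-4}$ and a constant times $T^{1/d}$. If the limit is less than one, this rate stays bounded away from zero. These cases are exhaustive unless one of the numbers, or their limit, equals one. With six delays and sufficiently many inputs, each exponent $1,\frac12,\frac13,\dots$ occurs on an open set of gain matrices.
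\end{abstract}

{\small
\noindent\textbf{\textit{Keywords ---}} PID control, Strong stability, Time-varying delay, Low-pass filter, Solvable group.\smallskip\\
\textbf{\textit{AMS subject classifications ---}} 93B35, 93C23, 93D09, 34K20, 34K40.}

\section{Introduction}
This paper concerns proportional-integral-derivative (PID) control of multivariable linear systems with constant state delays and several slowly varying input delays. The derivative action is implemented with a first-order low-pass filter with cut-off frequency $1/T$. We ask how the tolerable rate of variation of the delays depends on $T$.

The starting point is the work of Appeltans, Niculescu and Michiels \cite{ANM}. They showed that an ideal PID loop can be destabilized by arbitrarily small implementation errors, and that a filter with small $T$ removes this fragility whenever it does not itself destabilize the loop. Their result concerns time-invariant perturbations at a fixed $T$, and it does not say how much robustness the filter provides. This question has since been taken up numerically in \cite{TM}. For filtered boundary control of hyperbolic equations, \cite[Theorem~2]{MBA} guarantees stability under a constant parameter mismatch proportional to $T$.

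A second source is the theory of neutral equations. Robustness against constant delay perturbations is decided by the Hale--Silkowski condition \cite{HVL}. A stronger condition is the linear matrix inequality (LMI) that comes from the quadratic Lyapunov functionals of \cite{Carvalho}. For varying delays, sufficient conditions are given in, among others, \cite{Damak,KR}. Coron and Nguyen \cite{CN} showed that the Hale--Silkowski condition does not suffice for quasilinear hyperbolic systems, in which the delays depend on the state. In robust control, scaled small-gain conditions are known to be exact for operator-valued uncertainty \cite{BFT} and for general slowly varying uncertainty \cite{PT}. None of these results gives the order of magnitude of the tolerable rate.

We show that, under the assumptions listed in the abstract and apart from critical cases, this rate is either of order one or equal to $T^{1/d}$ up to a logarithmic factor. The number $d$ is an integer. It depends only on the high-frequency gain matrices $D_1,\dots,D_J$ of the loop: $d+1$ is the least derived length of a solvable group containing unitary matrices $U_j$ for which $\sum_jD_j\otimes U_j$ has spectral radius larger than one. Section~\ref{sec:problem} states the result and gives an example in which the characteristic roots give no warning of the effect. Section~\ref{sec:losing} constructs destabilizing delays, and Section~\ref{sec:preserving} proves stability at almost the same rate. Section~\ref{sec:thresholds} relates the thresholds to the LMI and shows that every $d$ occurs. Section~\ref{sec:conclusion} lists what is left open.

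\section{Problem statement}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{\mu=1}^{K}A_\mu x(t-\tau_\mu)+\sum_{j=1}^{J}B_j\,u\big(t-r_j(t)\big),\qquad y(t)=Cx(t),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, real matrices and constant $\tau_\mu>0$. It is controlled by
\begin{equation}\label{eq:pid}
u=K_py+K_d\zeta+K_i'\eta,\qquad \dot\eta=K_i''y,\qquad T\dot\zeta+\zeta=\dot y,
\end{equation}
where $K_i=K_i'K_i''$ is a rank-revealing factorization of the integral gain, as in \cite{ANM}. For $T>0$ the closed loop is a retarded equation for $z=(x,\eta,\zeta)$.

The vector $r=(r_1,\dots,r_J)$ takes values in a compact box $\cR\subset(0,\infty)^J$ with nonempty interior, and $H$ is an upper bound for all delays. We call $r:\R\to\cR$ \emph{$\eps$-admissible} if each $r_j$ has Lipschitz constant at most $\eps$.

\begin{definition}
The \emph{drift margin} $\eps^\star(T)$ is the supremum of all $\eps\in[0,\frac12]$ such that \eqref{eq:sys}--\eqref{eq:pid} is exponentially stable for every $\eps$-admissible $r$. It is zero if there is no such $\eps$.
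\end{definition}

For constant $r$, the unfiltered loop has the characteristic function
\[
\Delta(\lambda;r)=\det\begin{bmatrix}\lambda I-A(\lambda)-B(\lambda)(K_p+\lambda K_d)C&-B(\lambda)K_i'\\-K_i''C&\lambda I\end{bmatrix},
\]
with $A(\lambda)=A_0+\sum_\mu A_\mu e^{-\lambda\tau_\mu}$ and $B(\lambda)=\sum_jB_je^{-\lambda r_j}$. Its high-frequency gain matrices are
\[
D_j=K_dCB_j\in\R^{m\times m}.
\]

For a group $\Gamma$, put $\Gamma^{(0)}=\Gamma$ and let $\Gamma^{(d+1)}$ be the subgroup generated by the commutators of elements of $\Gamma^{(d)}$. The group has \emph{derived length at most $d$} if $\Gamma^{(d)}$ is trivial. With $\rho$ the spectral radius, define for $d\ge1$
\begin{equation}\label{eq:gamma}
\gamma_d=\sup\rho\Big(\sum_{j=1}^JD_j\otimes U_j\Big),
\end{equation}
where $U_1,\dots,U_J$ range over all unitary matrices, of any common size, that generate a group of derived length at most $d$. Clearly $\gamma_1\le\gamma_2\le\dots\le\sum_j\|D_j\|$. Commuting unitary matrices are simultaneously diagonalizable, so $\gamma_1=\max_\theta\rho(\sum_jD_je^{\ii\theta_j})$ is the Hale--Silkowski radius. Finally, let $\gamma_\infty$ be the infimum of all $g>0$ for which there are $P_1,\dots,P_J\succ0$ with
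\begin{equation}\label{eq:lmi}
D^{\top}(P_1+\dots+P_J)D\prec g^2\diag(P_1,\dots,P_J),\qquad D=[D_1\ \cdots\ D_J].
\end{equation}

\begin{assumption}\label{ass:frozen}
We have $\gamma_1<1$, and for every $r\in\cR$ the function $\Delta(\cdot;r)$ has no root in the closed right half-plane.
\end{assumption}

\begin{assumption}\label{ass:irr}
The matrices $D_1,\dots,D_J$ have no common invariant subspace other than $\{0\}$ and $\C^m$.
\end{assumption}

For $J\ge2$, Assumption~\ref{ass:irr} holds on an open and dense set of tuples. With one delay per actuator, it holds whenever $K_dC\sum_jB_j$ is invertible and has no zero entry. The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:frozen} and~\ref{ass:irr} hold. Then $\gamma_d\to\gamma_\infty$ as $d\to\infty$. Unless $\gamma_d=1$ for some $d\in\{2,3,\dots,\infty\}$, exactly one of the following cases occurs.
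\begin{enumerate}
\item We have $\gamma_\infty<1$. Then $\liminf_{T\to0+}\eps^\star(T)>0$.
\item We have $\gamma_d<1<\gamma_{d+1}$ for an integer $d\ge1$. Then there is a constant $c$ such that, for all sufficiently small $T>0$,
\[
T^{1/d}\,|\ln T|^{-4}\le\eps^\star(T)\le c\,T^{1/d}.
\]
\end{enumerate}
\end{theorem}

All $\gamma_d$ are homogeneous in $K_d$. The excluded cases therefore meet each ray of derivative gains in at most countably many points.

\begin{example}\label{ex:three}
For given matrices $D_j$, consider
\begin{equation}\label{eq:model}
\dot x(t)=-x(t)+\sum_jD_ju(t-r_j(t)),\qquad y=x,\qquad K_p=K_d=I,\quad K_i=0.
\end{equation}
Here $\Delta(\lambda;r)=(\lambda+1)^m\det(I-\sum_jD_je^{-\lambda r_j})$. By the maximum principle for the spectral radius, Assumption~\ref{ass:frozen} holds for every $\cR$ as soon as $\gamma_1<1$. Now take $k_0>0$ and
\[
D_1=k_0\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
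D_2=k_0\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
\]
These matrices satisfy Assumption~\ref{ass:irr}, and all their linear combinations are nilpotent. Hence $\gamma_1=0$. For all constant delays and all $k_0$, the only characteristic roots of the filtered loop are $-1$ and $-1/T$.

For unitary $U_1,U_2$, the matrix $\sum_jD_j\otimes U_j$ has norm $\sqrt2k_0$, and its square has $k_0^2(U_2U_1-U_1U_2)$ as a direct summand. Two anticommuting Pauli matrices generate a group of derived length two, so $\gamma_d=\sqrt2k_0$ for all $d\ge2$. Thus the drift margin is bounded away from zero if $k_0<1/\sqrt2$, and it is $O(T)$ if $k_0>1/\sqrt2$. \hfill$\diamond$
\end{example}

\begin{remark}
The following observation, familiar from groups of interval diffeomorphisms \cite{Navas}, explains the exponent. If two maps of the line have slope $1+O(\eps)$ and move points by at most $a$, then their commutator moves points by $O(a\eps)$. So $d$-fold iterated commutators of the maps $t\mapsto t-r_j(t)$ move points by $O(\eps^d)$, and the filter hides such displacements when $\eps^d\ll T$. \hfill$\diamond$
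\end{remark}

For a word $w=j_1\dots j_k$ in the letters $1,\dots,J$, we write $|w|=k$ and $D_w=D_{j_1}\cdots D_{j_k}$, and similarly for other tuples. The \emph{type} of $w$ is the vector in $\mathbb N^J$ that counts its letters. The letter $c$ denotes constants that may change from line to line.

\section{Losing stability under slow drift}\label{sec:losing}
This section proves the upper bound on the margin. Neither of the two assumptions is needed for it.

\subsection{Imitating a solvable group by changes of time}
We construct a signal on which small changes of time act like prescribed unitary matrices. Each level of the derived series costs one time scale. The construction is a quantitative form of the classical embedding of a solvable group in an iterated wreath product.

\begin{lemma}\label{lem:realize}
Let $\Gamma$ be a group of $N\times N$ unitary matrices of derived length at most $d\ge1$. Let $S\subset\Gamma$ be finite, $Z\in\C^{N\times N}$ and $0<\delta<1$. There is a constant $c$ such that, for every sufficiently large integer $M$, there exist
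\begin{itemize}
\item a frequency $\omega\in2\pi\Z$ with $M\le\omega\le cM^d$,
\item a smooth $a:\R\to\C^{1\times N}$, compactly supported in $(0,1)$, with $|a|\le1$ and $|\dot a|\le c\,\omega/M$,
\item smooth diffeomorphisms $\phi_s$ of $\R$, $s\in S$, equal to the identity outside a compact subset of $(0,1)$, with $|\dot\phi_s-1|\le c/M$,
\end{itemize}
for which $v(t)=e^{\ii\omega t}a(t)$ has the following two properties. For each $s\in S$, we have $v(\phi_s(t))=v(t)s$ outside a set of measure $\delta$. Moreover, $|\int vZv^*dt|\ge|\tr Z|/(2N)$.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be smooth, compactly supported in $(0,1)$ and equal to one on $[\delta/8,1-\delta/8]$. Put $\tau_\alpha(t)=t+\alpha\chi(t)$. We use induction on $d$.

If $d=1$, then $\Gamma$ has an orthonormal basis of common left eigenvectors. One of them, $v_0$, satisfies $|v_0Zv_0^*|\ge|\tr Z|/N$. Write $v_0s=e^{2\pi\ii\theta_s}v_0$ with $0\le\theta_s<1$. Then $\omega=2\pi M$, $a=\chi v_0$ and $\phi_s=\tau_{\theta_s/M}$ have the required properties.

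Let $d\ge2$ and $S=\{s_1,\dots,s_q\}$, and fix an integer $\beta\ge4/\delta$. For an integer $\nu\ge0$, let $\nu_i$ be the coefficient of $\beta^{i-1}$ in its expansion in base $\beta$. Put
\[
G(\nu)=s_1^{\nu_1}\cdots s_q^{\nu_q},\qquad
s(\nu,i)=\begin{cases}G(\nu)\,s_i\,G(\nu+\beta^{i-1})^{-1},&\nu_i\ne\beta-1,\\ I,&\nu_i=\beta-1.\end{cases}
\]
The elements $s(\nu,i)$ form a finite subset of $\Gamma^{(1)}$. Apply the induction hypothesis to $\Gamma^{(1)}$, to this subset, to $\delta/4$ and to
\[
\widetilde Z=\beta^{-q}\sum_{0\le\nu<\beta^q}G(\nu)ZG(\nu)^*,
\]
which has the same trace as $Z$. None of these data depends on $M$. Mark the resulting objects with a tilde.

Divide $[0,1]$ into $Q=M\beta^q$ equal cells. For $0\le\nu<Q$ and $t\in[0,1]$, define
\[
v\Big(\frac{\nu+t}{Q}\Big)=\tilde v(t)G(\nu),\qquad
\psi_i\Big(\frac{\nu+t}{Q}\Big)=\frac{\nu+\tilde\phi_{s(\nu,i)}(t)}{Q},\qquad
\phi_{s_i}=\tau_{\beta^{i-1}/Q}\circ\psi_i,
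\]
and let $\omega=Q\tilde\omega$. Since $\tilde\omega\in2\pi\Z$, the bounds on $\omega$, $a$ and $\phi_{s_i}$ follow from the induction hypothesis. Also $\int vZv^*=\int\tilde v\widetilde Z\tilde v^*$.

Discard the points of $[0,1]$ outside $[\delta/4,1-\delta/4]$, the cells with $\nu_i=\beta-1$, and the exceptional set inside each cell. Their total measure is at most $\delta$. A remaining point $(\nu+t)/Q$ is sent by $\phi_{s_i}$ to cell $\nu+\beta^{i-1}$, and the value of $v$ at its image is
\[
\tilde v(t)\,s(\nu,i)\,G(\nu+\beta^{i-1})=\tilde v(t)G(\nu)s_i.\qedhere
\]
\end{proof}

\subsection{Destabilizing delays}
Lemma~\ref{lem:realize} yields amplification over a finite time. To sustain it, we show that a signed average of the responses to several admissible delays is amplified, and we then select one of these delays in each period. A related averaging and selection argument is used for the dynamo problem in \cite{Rowan}.

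We need the following facts about the eigenvalues $\lambda_i$ and singular values $s_i$ of a trace-class operator, for $0<\alpha<1$. The trace equals $\sum\lambda_i$, and $\sum|\lambda_i|^\alpha\le\sum s_i^\alpha$ (the theorems of Lidskii and Weyl \cite{Simon}). Moreover, $\sum s_i^\alpha$ is subadditive in the operator \cite{McCarthy}.

\begin{proposition}\label{prop:unstable}
Let $d\ge1$ and $\gamma_{d+1}>1$. There is a constant $c$ such that, for every sufficiently small $T>0$, some smooth $cT^{1/d}$-admissible $r$ gives \eqref{eq:sys}--\eqref{eq:pid} a solution with $\limsup_{t\to\infty}t^{-1}\ln|z(t)|>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of a type.}
Let $\cB u=\sum_jB_ju(\cdot-r_j)$. Let $\cK_T$ map a signal, applied to the plant in place of $\cB u$, to the resulting controller output, starting from rest. If a disturbance $f$ is added to the plant equation of the closed loop at rest, then $h=\cB u$ is given by
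\begin{equation}\label{eq:response}
h=\sum_{i\ge1}(\cB\cK_T)^if.
\end{equation}
The sum is finite on bounded intervals, because the delays are bounded below. In $L^2$ with a rapidly decreasing exponential weight, $\cK_T$ is bounded uniformly in $T$, and $\cB$ is as small as we wish, uniformly over $\frac12$-admissible $r$. Hence there is a $c_0\ge1$, independent of $T$, $r$ and $k\ge1$, such that $f\mapsto h$ has norm at most $c_0^k$ on $L^2$ of any interval of length $(k+1)H$.

Choose $N\times N$ unitary matrices $U_j$ that generate a group $\Gamma$ of derived length at most $d+1$, with $\rho_0=\rho(\sum_jD_j\otimes U_j)>1$. Choose $\alpha\in(0,1)$ with $c_0^\alpha<\rho_0$. Fix a smooth function $0\le\kappa\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $\hat\kappa(x)=\frac12\int\kappa(s)e^{-\ii\pi xs}ds$ and
\[
c_\alpha=2Nn\sup_{0<\sigma<1}\ \sigma\sum_{l\in\Z}\big(|\hat\kappa(\sigma l)|(1+\sigma|l|)\big)^\alpha<\infty.
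\]
We have $\limsup_k|\sum_{|w|=k}\tr D_w\tr U_w|^{1/k}=\rho_0$, and words of length $k$ have at most $(k+1)^J$ types. So there is a type $\bk$, of length $k$, such that
\begin{equation}\label{eq:Z}
Z=\sum_{w\text{ of type }\bk}(\tr D_w)\,U_w\qquad\text{satisfies}\qquad|\tr Z|>64Nc_\alpha c_0^{\alpha k}.
\end{equation}

\emph{Step 2: periodic delays.}
Take $\bar r$ in the interior of $\cR$ with rationally independent entries, and let $\Theta=\bk\cdot\bar r$. Choose the unit of time so that all delays in $\cR$ are at least $4$, and so that $|(\bn-\bn')\cdot\bar r|\ge4$ for all distinct $\bn,\bn'\in\mathbb N^J$ with $\bn\le\bk$ componentwise. This multiplies $T$ by a fixed factor. It does not affect $D_j$, $c_0$ or the rates $\dot r_j$.

Let $\mathbf e_j$ be the unit vectors, and put
\[
V_{\bn}=U_1^{n_1}\cdots U_J^{n_J},\qquad s(\bn,j)=V_{\bn}U_jV_{\bn+\mathbf e_j}^{-1}\in\Gamma^{(1)}\qquad(\bn+\mathbf e_j\le\bk).
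\]
Apply Lemma~\ref{lem:realize} to $\Gamma^{(1)}$, these elements, the matrix $Z$ and a small $\delta$. We will choose $\delta$ first, then a large constant $R$, and then let $M$ be large. Terms $O(1/M)$ may depend on $\delta$ and $R$, but not on $T$. The letter $c_1$ denotes constants that are independent of $\delta$, $R$, $M$ and $T$, once $M$ is large.

Let $\Omega=[-1,2]$ and $t_{\bn}=\Theta-\bn\cdot\bar r$. For $\bn+\mathbf e_j\le\bk$, define
\[
\varphi_j(t_{\bn}+t)=t_{\bn+\mathbf e_j}+\phi_{s(\bn,j)}(t),\qquad t\in\Omega.
\]
The windows $t_{\bn}+\Omega$ are disjoint. Put $\varphi_j(t)=t-\bar r_j$ elsewhere in $[2,\Theta+2]$, and extend the delay $t-\varphi_j(t)$ with period $\Theta$. This delay is smooth, differs from $\bar r_j$ by $O(1/M)$, and has derivative $O(1/M)$.

For these delays, let $\cS_T$ be the operator on $L^2(\Omega;\C^n)$ that maps a disturbance $f$ supported in $\Omega$ to $h(\Theta+\cdot)$. Then $\|\cS_T\|\le c_0^k$. Let $\cS$ be the operator obtained by replacing $\cK_T$ with $K_dC$ in \eqref{eq:response}. By the choice of the unit of time, only words of type $\bk$ lead from $\Theta+\Omega$ to $\Omega$. Therefore
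\[
\cS f=\sum_{w\text{ of type }\bk}F_w\,f\circ\phi_w,\qquad F_j=B_jK_dC,
\]
where $\phi_w$ applies the maps $\phi_{s(\bn,j)}$ successively along the lattice path of $w$. We have $\tr F_w=\tr D_w$. The product of the $s(\bn,j)$ along the path telescopes, so that
\begin{equation}\label{eq:telescope}
v(\phi_w(t))V_{\bk}=v(t)U_w\quad\text{outside a set of measure }2k\delta.
\end{equation}

Let $f$ be the product of a unit vector, an entry of $a$ or $\bar a$, and $e^{\ii\omega't}$ with $\omega/2\le|\omega'|\le2\omega$. We claim that
\begin{equation}\label{eq:error}
\|(\cS_T-\cS)f\|\le c_1T\omega+O(1/M).
\end{equation}
Let $\mathcal I$ denote integration from $-1$. The response $x$ of the plant to a signal $g$ is bounded in $L^2(-1,\Theta+2)$ by $c_1\|\mathcal Ig\|$, and so is $\dot x-g$. For smooth $g$ vanishing up to time $-1$, it follows that
\[
\|(\cK_T-K_dC)g\|\le c_1\big(T\|\dot g\|+\|\mathcal Ig\|\big).
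\]
By telescoping the powers in \eqref{eq:response}, it suffices to apply this to finitely many $g=f\circ\varphi$, multiplied by constant matrices, where $\varphi$ is a composition of the maps $\varphi_j$. We have $|\dot g|\le c_1\omega$. Integration by parts gives $\mathcal If=O(1/M)$ uniformly. As $\dot\varphi=1+O(1/M)$, a substitution gives $\mathcal Ig=O(1/M)$. This proves \eqref{eq:error}.

\emph{Step 3: a family of changes of time.}
Put $\sigma=R/M$, so that $\omega\sigma\ge R$. Choose $|\vartheta|=1$ with $\vartheta\int vZv^*\ge0$, and define
\[
\Psi(t,t')=\frac1{4\omega}\,\Re\big[\ii\vartheta\,v(t)V_{\bk}v(t')^*\big]\,\kappa\Big(\frac{t-t'}\sigma\Big).
\]
For large $R$ and $M$, we have $|\Psi_{t'}|\le\frac12$ and $\Psi_t+\Psi_{t'}=O(1/M)$. Let $\chi_0$ be smooth, compactly supported in $(-1,2)$ and equal to one on $[0,1]$. For $|s|\le\sigma$, define $\pi_s^0$ and $\pi_s$ by
\[
\pi_s^0(t)=t-s\chi_0(t),\qquad\pi_s(t)+\Psi(t,\pi_s(t))=\pi_s^0(t).
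\]
Differentiation gives $\dot\pi_s-1=-(\Psi_t+\Psi_{t'}+s\dot\chi_0)/(1+\Psi_{t'})$. Hence $\pi_s$ and $\pi_s^0$ are smooth diffeomorphisms of $\Omega$ with slope $1+O(1/M)$, equal to the identity near the endpoints. For $f\in L^2(\Omega;\C^n)$ we have
\begin{equation}\label{eq:E}
(\cE f)(t):=\frac1{4\sigma}\int_{-\sigma}^{\sigma}\big[f(\pi_s(t))-f(\pi_s^0(t))\big]ds=\frac1{4\sigma}\int\Psi_{t'}(t,t')f(t')\,dt'.
\end{equation}
For $t\notin[0,1]$ both sides vanish. For $t\in[0,1]$, substitute $t'=\pi_s(t)$ and use $\pi_{\pm\sigma}(t)=t\mp\sigma$.

\emph{Step 4: $\rho(\cS_T\cE)>1$.}
For $t,t'\in[0,1]$ we have $\kappa((t-t')/\sigma)=\sigma\sum_l\hat\kappa(\sigma l)e^{\ii\pi l(t-t')}$. Thus $\cE=\sum_l\hat\kappa(\sigma l)\cE_l$, where $\cE_l$ is a sum of $2Nn$ operators $\langle\cdot,g\rangle f$. Here $\|g\|\le1+\sigma|l|$, and $f$ has the product form used in \eqref{eq:error}, with $\omega'=\pm\omega+\pi l$. In particular,
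\begin{equation}\label{eq:schatten}
\sum_is_i(\cS_T\cE)^\alpha\le c_0^{\alpha k}c_\alpha/\sigma.
\end{equation}
Use \eqref{eq:error} for the terms with $\pi|l|\le\omega/2$. The other terms have $\sigma|l|\ge R/(2\pi)$, and for them we use the rapid decay of $\hat\kappa$. This gives
\[
\sigma\,|\tr((\cS_T-\cS)\cE)|\le c_1(T\omega+1/R)+O(1/M).
\]
Take $R$ so large that $|\phi_w(t)-t|\le\sigma/2$ for all $w$ of type $\bk$. Integrating the kernel of $\cS\cE$ over the diagonal gives
\[
\sigma\tr(\cS\cE)=\frac1{16}\,\Re\Big[\vartheta\sum_{w\text{ of type }\bk}\tr D_w\int v(\phi_w(t))V_{\bk}v(t)^*dt\Big]+O(1/M).
\]
By \eqref{eq:telescope} and Lemma~\ref{lem:realize}, it follows that
\[
\sigma\,|\tr(\cS_T\cE)|\ge\frac{|\tr Z|}{32N}-c_1(\delta+1/R+T\omega)-O(1/M).
\]
Fix $\delta$ small and then $R$ large. Since $\omega\le cM^d$, there is a $c_2>0$ such that the right-hand side is at least $|\tr Z|/(64N)$ whenever $M$ is large and $TM^d\le c_2$. By \eqref{eq:schatten}, the left-hand side is at most $\rho(\cS_T\cE)^{1-\alpha}c_0^{\alpha k}c_\alpha$. So \eqref{eq:Z} implies $\rho(\cS_T\cE)>1$. For small $T$ we may take $M=\lfloor(c_2/T)^{1/d}\rfloor$.

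\emph{Step 5: selection.}
The operator $\cS_T\cE$ is compact. Hence there is a bounded functional $\Xi\ne0$ with $\Xi\cS_T\cE=\lambda\Xi$ and $|\lambda|>1$. Choose a real $f$ with $\Xi\cS_Tf\ne0$. As initial condition at time $2$, take the state produced by this disturbance. Write $h(t)=\sum_jB_ju(\varphi_j(t))$ and $h_i=h(i\Theta+\cdot)|_\Omega$. Then $\Xi h_1\ne0$.

In each window $i\Theta+\Omega$, $i\ge1$, we replace $\varphi_j(i\Theta+t)$ in the plant by $\varphi_j(i\Theta+\pi(t))$, where $\pi$ is one of the maps $\pi_s,\pi_s^0$. The resulting delays are smooth, take values in $\cR$ and have derivative $O(1/M)=O(T^{1/d})$. The window is shorter than every delay, so $h_i$ does not depend on the choice of $\pi$ in this window. The replacement amounts to the disturbance $h_i\circ\pi-h_i$. Therefore
\[
h_{i+1}^{\pi}=h_{i+1}^{\mathrm{id}}+\cS_T(h_i\circ\pi-h_i),
\]
and \eqref{eq:E} yields
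\[
\frac1{4\sigma}\int_{-\sigma}^{\sigma}\Big[\Xi h_{i+1}^{\pi_s}-\Xi h_{i+1}^{\pi_s^0}\Big]ds=\Xi\cS_T\cE h_i=\lambda\,\Xi h_i.
\]
Fix $\lambda_0\in(1,|\lambda|)$. Some choice of $\pi$ gives $|\Xi h_{i+1}|\ge\lambda_0|\Xi h_i|$. Making such a choice for $i=1,2,\dots$ forces $\|h_i\|$ to grow exponentially. Since $u(t)$ is a linear function of $z(t)$, the proposition follows.
\end{proof}

\section{Preserving stability under slow drift}\label{sec:preserving}
For the lower bound we first estimate certain finite path sums by $\gamma_d^k$. We then express the filtered derivative loop through such sums, and finally include the remaining dynamics.

\subsection{Path sums}
Let $X$ be a product of $d-1$ finite cyclic groups, whose coordinates we call \emph{registers}. A permutation of $X$ is \emph{triangular} if it adds to each register a function of the preceding registers. In particular, it adds a constant to the first one.

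Take triangular permutations $\sigma_1,\dots,\sigma_J$ and weights $b_{i,j}:X\to\C$ with $|b_{i,j}|\le1$. For $q\in X$ and $w=j_1\dots j_k$, put $q^0=q$ and $q^i=\sigma_{j_i}(q^{i-1})$. Define
\[
W(q)=\sum_{|w|=k}D_w\prod_{i=1}^kb_{i,j_i}(q^{i-1}).
\]

\begin{lemma}\label{lem:paths}
Let Assumption~\ref{ass:irr} hold, and let $d\ge2$ and $k\ge1$. Let $E\subset X$, and let $E'$ be the set of all endpoints $q^k$ with $q\in E$. Then
\[
\sum_{q\in E}\|W(q)\|\le c\,\#(E-E')\,\gamma_d^k,
\]
where $E-E'$ is the set of differences and $c$ depends only on $D_1,\dots,D_J$.
\end{lemma}

\begin{proof}
Let $a_j$ be the constant that $\sigma_j$ adds to the first register. Let $\mathcal C$ be the set of matrices $\sum_jD_j\otimes U_j$ with $(U_jf)(q)=b_j(q)f(\tau_j(q))$, where $|b_j|=1$ and $\tau_j$ is triangular. We require that $\tau_j$ adds $a_j+a$ to the first register, with $a$ independent of $j$.

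We claim that a product of $L$ elements $\sum_jD_j\otimes U_{i,j}$ of $\mathcal C$, $i=1,\dots,L$, has spectral radius at most $\gamma_d^L$. Let $\widehat U_j$ be the cyclic block matrix with $U_{i,j}$ in position $(i,i+1)$, $i\in\Z/L\Z$. It is a permutation of $(\Z/L\Z)\times X$ with unimodular weights. These permutations commute on the coordinates $(i,q_1)$. So the first derived subgroup of the group generated by the $\widehat U_j$ fixes these coordinates. A subgroup that fixes $(i,q_1,\dots,q_\nu)$ acts on $q_{\nu+1}$ by translations, and its commutators also fix $q_{\nu+1}$. Hence the $(d-1)$st derived subgroup is diagonal, and the $d$th is trivial. The product in question is a direct summand of $(\sum_jD_j\otimes\widehat U_j)^L$, which proves the claim.

The trace of such a product is thus at most $m\,\#X\,\gamma_d^L$ in modulus. By multilinearity, this bound extends to factors from the convex hull $\operatorname{co}\mathcal C$. Applying it to powers extends the claim itself to $\operatorname{co}\mathcal C$. In $\operatorname{co}\mathcal C$ all weights with $|b_j|\le1$ are allowed. This set contains each $D_j\otimes I$, and it is invariant under right multiplication by translations of $X$.

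Set $b_{1,j}=0$ outside $E$, and let $\mathcal A$ be the product of the $k$ factors given by $\sigma_j$ and $b_{i,j}$. Let $\Pi$ be the average of the translations by the elements of $E-E'$. For any word $w'$, the range of $\mathcal A\,\Pi\,(D_{w'}\otimes I)$ consists of functions supported in $E$. On such functions, this operator acts by
\[
f\longmapsto\frac1{\#(E-E')}\,W(\cdot)D_{w'}\sum_{q\in E}f(q).
\]
Therefore $\rho\big(\sum_{q\in E}W(q)D_{w'}\big)\le\#(E-E')\gamma_d^{k+|w'|}$. By Burnside's theorem, finitely many $D_{w'}$, the empty word included, span $\C^{m\times m}$. Taking traces thus bounds each entry of $\sum_{q\in E}W(q)$ by $c\,\#(E-E')\gamma_d^k$. Finally, we can multiply $W(q)$ by any phase depending on $q$, by absorbing it in $b_{1,j}$. Doing so for one entry at a time gives the lemma.
\end{proof}

\subsection{The filtered derivative loop}
Let $p\in\{1,2\}$ and $b>0$. Let $\sL$ be the space of functions that vanish for $t<0$ and for which $e^{bt}f\in L^p$. Let $\sW$ be the space of locally absolutely continuous functions on $\R$ with $f,\dot f\in\sL$. Write $S_jf=f(\cdot-r_j)$, let $\cF$ be convolution with $T^{-1}e^{-s/T}$, $s\ge0$, and put
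\[
\cD=\sum_jD_jS_j,\qquad\cP_k=\cF(\cD\cF)^k.
\]
A bar on an operator means that $r$ is replaced by a constant $\bar r\in\cR$. For $\frac12$-admissible $r$ and small $T$, the operators $S_j$ and $\cF$ are uniformly bounded on $\sL$ and on $\sW$. If $|r_j-\bar r_j|\le\delta$, then
\begin{equation}\label{eq:elementary}
\|\cF\|_{\sL\to\sW}\le c/T,\qquad\|\cF-I\|_{\sW\to\sL}\le cT,\qquad\|S_j-\bar S_j\|_{\sW\to\sL}\le c\delta.
\end{equation}
From now on, $\ell=|\ln T|$.

\begin{proposition}\label{prop:fast}
Let Assumption~\ref{ass:irr} hold, and let $d\ge2$, $\gamma_d<1$ and $p=1$. There is a $g<1$ such that, for every sufficiently small $b$, there is a constant $c$ with
\[
\|\cP_k\|_{\sW\to\sL}\le c\,\ell^3g^k,\qquad k\ge0,
\]
for all sufficiently small $T$ and all $\eps$-admissible $r$, where $\eps=T^{1/d}\ell^{-4}$.
\end{proposition}

\begin{proof}
The case $k=0$ is clear. Until the last paragraph, let $1\le k\le\ell^2$.

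\emph{Step 1: modifying the filter.}
Truncate the kernel of $\cF$ to $[0,T\ell^3]$, and convolve it with the uniform probability density on $[0,Te^{-\ell^3}]$. Denote the resulting operators by $\widetilde\cF$ and $\widetilde\cP_k$. The kernel changes by $O(e^{-\ell^3/2})$ in the weighted $L^1$-norm, so
\begin{equation}\label{eq:modify}
\|\cP_k-\widetilde\cP_k\|_{\sL\to\sL}\le c^{k+1}e^{-\ell^3/2}\le2^{-k}.
\end{equation}
For small $T$, the new kernel is supported in $[0,h]$ with $h=\eps^{d-1}$.

We estimate $\widetilde\cP_kf$ on $[0,1]$ for $f\in W^{1,1}(\R)$. It suffices to take a scalar function times a unit vector. The term of $\widetilde\cP_kf(t)$ belonging to a word $w$ is $D_w$ times an integral of $f(x_k)$ over $(s_0,\dots,s_k)\in[0,h]^{k+1}$, where
\[
x_0=t-s_0,\qquad x_i=x_{i-1}-r_{j_i}(x_{i-1})-s_i.
\]

\emph{Step 2: tracking the path with registers.}
We approximate this recursion by $d-1$ Picard iterations. Let $[\cdot]$ denote rounding to $h\Z$, and define on $(h\Z)^{d-1}$
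\[
\sigma_j(q)=\big(q_1-[r_j(0)],\ q_2-[r_j(q_1)],\ \dots,\ q_{d-1}-[r_j(q_{d-2})]\big).
\]
Put $\lambda_\nu=(H+1)k(5k\eps)^\nu$ for $0\le\nu\le d-1$. For small $T$ these numbers decrease, and $h\le\eps\lambda_{\nu-1}\le\lambda_\nu$ for $\nu\ge1$. Write $t\sim q$ if $t\in[0,1]$ and $|q_\nu-t|\le\lambda_\nu$ for $1\le\nu\le d-1$.

Suppose $t\sim q$, and use the convention $q_0^i=0$. Then
\begin{equation}\label{eq:tube}
|x_i-q_\nu^i|\le3\lambda_\nu,\qquad0\le i\le k,\quad0\le\nu\le d-1.
\end{equation}
This is clear for $\nu=0$. If it holds for $\nu-1$, each step increases $|x_i-q_\nu^i|$ by at most $2h+3\eps\lambda_{\nu-1}\le\lambda_\nu/k$. The initial value is at most $\lambda_\nu+h$, so \eqref{eq:tube} holds for $\nu$.

Let $E$ be the set of $q$ with $t\sim q$ for some $t$, and let $E'$ be the set of endpoints. Only finitely many lattice points are visited, so we may regard the registers as elements of large finite cyclic groups. Put $V=\prod_{\nu=1}^{d-1}(\lambda_\nu/h)$. Every $t\in[0,1]$ is related to at least $V$ points $q$. Every $q$ is related to a set of $t$ of length at most $2\lambda_{d-1}$. By \eqref{eq:tube}, each $q\in E-E'$ satisfies $|q_{d-1}|\le12\lambda_0$ and $|q_\nu-q_{d-1}|\le12\lambda_\nu$. Consequently,
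\begin{equation}\label{eq:count}
\int_0^1|\widetilde\cP_kf|\,dt\le\frac{2\lambda_{d-1}}V\sum_{q\in E}\sup_{t\sim q}|\widetilde\cP_kf(t)|,\qquad
\#(E-E')\le\frac{cV\lambda_0}{\lambda_{d-1}}.
\end{equation}

\emph{Step 3: Fourier expansion on the finest scale.}
Let $\lambda=3\lambda_{d-1}$, and fix $q\in E$ and $w$. By \eqref{eq:tube}, for $t\sim q$ the $i$th delay is evaluated only within distance $\lambda$ of $q_{d-1}^{i-1}$. Likewise, $f$ is evaluated only within distance $\lambda$ of $q_{d-1}^k$. Extend each of these functions from its interval by reflection, with period $4\lambda$. This leaves the term of $w$ at $t$ unchanged, and we can now compute it in the basis $e_n(x)=e^{\ii\pi nx/(2\lambda)}$, $n\in\Z$.

For a periodically extended delay $r$, the coefficient of $e_n$ in $e_l(x-r(x))$ is the $(n-l)$th Fourier coefficient of $e_l(-r(x))$. Integration by parts bounds it by
\[
a(n,l)=\begin{cases}1,&n=l,\\ \eps|l|/|n-l|,&n\ne l.\end{cases}
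\]
The $n$th coefficient of the extension of $f$ is at most $c\|f\|_{W^{1,1}}/(1+|n|)$, because its supremum and its variation over a period are at most $c\|f\|_{W^{1,1}}$. The filter $\widetilde\cF$ multiplies $e_n$ by a number of modulus at most $\alpha_n\beta_n$, where the two factors of its kernel give
\[
\alpha_n=\min\Big\{1,\frac{2\lambda}{T|n|}\Big\},\qquad\beta_n=\min\Big\{1,\frac P{|n|}\Big\},\qquad P=e^{2\ell^3}.
\]

The matrix entry of the $i$th delay depends on $q$ and $w$ only through $(j_i,q^{i-1})$. The coefficient of $f$ depends only on $(j_k,q^{k-1})$. Fix the frequencies $n_0,\dots,n_k$, and divide each of these quantities by its bound, omitting terms in which a bound is zero. The sum over $w$ is then a path sum $W(q)$. Lemma~\ref{lem:paths} and \eqref{eq:count} give
\[
\int_0^1|\widetilde\cP_kf|\,dt\le c\,k\,\gamma_d^k\,\Sigma\,\|f\|_{W^{1,1}},\qquad
\Sigma=\sum_{n_0,\dots,n_k}\frac1{1+|n_k|}\prod_{i=0}^k\alpha_{n_i}\beta_{n_i}\prod_{i=1}^ka(n_{i-1},n_i).
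\]

For every $l$ we have $\sum_{n\ne l}\beta_n/|n-l|\le c\ln P$. To see this, use $\beta_n\le1$ for $|n-l|\le P$ and the Cauchy--Schwarz inequality for the rest. Since $\lambda\le c\,\ell^{2d}\eps^{d-1}$, we obtain
\[
\alpha_l\sum_n\beta_na(n,l)\le1+c\,\frac{\eps\lambda}T\,\ell^3\le1+c\,\ell^{3-2d}\le1+\frac c\ell.
\]
Summing over $n_0,n_1,\dots,n_k$ in this order gives $\Sigma\le c\,\ell^3(1+c/\ell)^k$. This also shows that the expansions converge absolutely.

\emph{Step 4: global bounds.}
The same estimate holds on every unit interval. On such an interval, $\widetilde\cP_kf$ depends only on the values of $f$ within distance $3\lambda_0$. Cutting off $f$ and summing with the weight $e^{bt}$ gives
\[
\|\widetilde\cP_k\|_{\sW\to\sL}\le c\,k^2e^{3b\lambda_0}\ell^3\big((1+c/\ell)\gamma_d\big)^k.
\]
Fix $\max\{\gamma_d,\frac12\}<g_0<g<1$. For small $b$ and $T$, we conclude with \eqref{eq:modify} that $\|\cP_k\|_{\sW\to\sL}\le c\,\ell^3g_0^k$ for $k\le\ell^2$.

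Now let $k_0=\lfloor\ell^2\rfloor-1$. For all $k\ge0$ we have $\cP_{k+k_0+2}=(\cP_{k_0}\cD\cF\cD)\cP_k$. By \eqref{eq:elementary}, the first factor has norm at most $c\,\ell^3g_0^{k_0}/T$ on $\sL$. For small $T$ this is at most $g^{k_0+2}$, and induction completes the proof.
\end{proof}

\subsection{Closing the loop}
Let $\xi=(x,\eta)$, and measure the state at time $t$ by
\[
\|z_t\|=\max_{[t-H,t]}|\xi|+\|\zeta\|_{L^p(t-H,t)}+T^{1/p}|\zeta(t)|.
\]
The operator $\bar\cD^k$ is a sum of at most $(k+1)^J$ shifts. Their coefficients are the Fourier coefficients of $(\sum_jD_je^{\ii\theta_j})^k$. If $\gamma_1<1$, there is hence a $g_1<1$ such that, for small $b$ and all $\bar r\in\cR$,
\begin{equation}\label{eq:frozen}
\bar\cD^k\text{ is convolution with a measure of weighted total variation at most }c\,g_1^k.
\end{equation}

\begin{lemma}\label{lem:close}
Let Assumption~\ref{ass:frozen} hold, and let $p\in\{1,2\}$ and $0<g<1$. For every sufficiently small $b$ there are $\theta,c,c'>0$ with the following property. Let $r$ be $\frac12$-admissible with $|r_j-\bar r_j|\le\delta$ for some $\bar r\in\cR$. Suppose that $\Lambda\ge1$,
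\[
\|\cP_k\|_{\sW\to\sL}\le\Lambda g^k\quad(k\ge0),\qquad\Lambda(\delta+T)^\theta\le c'.
\]
Then $\cQ=\sum_{k\ge0}\cP_k$ satisfies $\|\cQ\|_{\sL\to\sL}\le c\Lambda/T$, and every solution of \eqref{eq:sys}--\eqref{eq:pid} satisfies
\[
\|z_t\|\le c\,(1+\|\cQ\|_{\sL\to\sL})\,e^{-bt}\|z_0\|,\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
The bound on $\cQ$ follows from $\cP_k=\cP_{k-1}\cD\cF$ and \eqref{eq:elementary}. Let $\cQ_0=\sum_k\bar\cD^k$, which is bounded on $\sL$ and on $\sW$ by \eqref{eq:frozen}. Telescoping and \eqref{eq:elementary} give $\|\cP_k-\bar\cD^k\|_{\sW\to\sL}\le c^{k+1}(\delta+T)$. The same norm is at most $c\Lambda\max\{g,g_1\}^k$. The geometric mean of these two bounds, with a small weight $\theta$ on the first, is summable in $k$. Hence
\begin{equation}\label{eq:Q}
\|\cQ-\cQ_0\|_{\sW\to\sL}\le c\Lambda(\delta+T)^\theta.
\end{equation}

Write the equation for $\xi$ as $\dot\xi=\cM\xi+\cN K_d\zeta$, where $\cM$ and $\cN$ are finite sums of constant matrices times delay operators. With $G=[K_dC\ \ 0]$ we have $G\cN=\cD$. Extend the initial functions to $t>0$ by $\xi(0)\max\{1-t,0\}$ and $\zeta(0)e^{-t/T}$, and subtract them from the solution. The differences $\tilde\xi$ and $\tilde\zeta$ vanish for $t\le0$, and with $v=K_d\tilde\zeta$ they satisfy
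\[
\dot{\tilde\xi}=\cM\tilde\xi+\cN v+f_1,\qquad v=\cF(G\cM\tilde\xi+\cD v+f_2),\qquad\|f_1\|_\sL+\|f_2\|_\sL\le c\|z_0\|.
\]
Eliminating $v$ gives the equivalent equation
\begin{equation}\label{eq:reduced}
\Big(\frac d{dt}-\cM-\cN\cQ G\cM\Big)\tilde\xi=f_1+\cN\cQ f_2.
\end{equation}
By \eqref{eq:elementary} and \eqref{eq:Q}, the operator on the left differs from
\[
\mathcal H_{\bar r}=\frac d{dt}-\bar\cM-\bar\cN\cQ_0G\bar\cM
\]
by at most $c\Lambda(\delta+T)^\theta$ as an operator from $\sW$ to $\sL$.

By \eqref{eq:frozen}, $\mathcal H_{\bar r}$ is $d/dt$ minus convolution with a measure of bounded weighted variation. The determinant of its symbol is $\Delta(\lambda;\bar r)/\det(I-\sum_jD_je^{-\lambda\bar r_j})$. Its zeros in $\Re\lambda\ge-b$ lie in a bounded set, uniformly in $\bar r$ and in small $b$. By Assumption~\ref{ass:frozen} and compactness, there are no such zeros if $b$ is small.

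The Paley--Wiener theorem \cite[Chapter~3]{GLS} states that the fundamental solution of $\dot x=\mu*x$, for a finite matrix measure $\mu$ on $[0,\infty)$, is integrable if $\det(\lambda I-\hat\mu(\lambda))\ne0$ for $\Re\lambda\ge0$. After a shift by $b$, it shows that $\mathcal H_{\bar r}:\sW\to\sL$ is invertible. By \eqref{eq:elementary} and \eqref{eq:frozen}, this operator depends continuously on $\bar r$ in norm. So its inverse is bounded uniformly on $\cR$.

For small $c'$, equation \eqref{eq:reduced} therefore has a solution with $\|\tilde\xi\|_\sW\le c(1+\|\cQ\|_{\sL\to\sL})\|z_0\|$. By uniqueness, it is the one given by the closed loop. The estimate for $\xi$ follows. The estimates for $\zeta=\zeta(0)e^{-t/T}+\cF\dot y$ follow from the inequalities of Young and H\"older.
\end{proof}

\begin{proposition}\label{prop:stable}
Let Assumption~\ref{ass:frozen} hold.
\begin{enumerate}
\item Let $\gamma_d<1$, and let Assumption~\ref{ass:irr} hold if $d\ge2$. Then $\eps^\star(T)\ge T^{1/d}\ell^{-4}$ for all sufficiently small $T$.
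\item If $\gamma_\infty<1$, then $\liminf_{T\to0+}\eps^\star(T)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to find $\Theta$ such that $\|z_{t_0+\Theta}\|\le\frac12\|z_{t_0}\|$ for all $t_0$, with a bound in between that is independent of $t_0$. For this purpose we may take $t_0=0$ and hold $r$ constant on either side of $[0,\Theta]$. Then $|r_j-\bar r_j|\le\delta=\eps\Theta$, with $\bar r=r(0)$.

For the first statement, take $p=1$, $\eps=T^{1/d}\ell^{-4}$ and $\Theta=\ell^2$. If $d\ge2$, Proposition~\ref{prop:fast} gives the first hypothesis of Lemma~\ref{lem:close} with $\Lambda=c\,\ell^3$. If $d=1$, then $\|(\cD-\bar\cD)\cF\|_{\sL\to\sL}\le c\delta/T=c\,\ell^{-2}$. The powers $(\bar\cD\cF)^k=\bar\cD^k\cF^k$ decay exponentially, uniformly for small $T$, by \eqref{eq:frozen} and $\|\cF\|_{\sL\to\sL}\le(1-bT)^{-1}$. So do the powers of $\cD\cF$, and the same hypothesis holds. In both cases $\Lambda(\delta+T)^\theta\to0$ and $\Lambda T^{-1}e^{-b\Theta}\to0$ as $T\to0$. Lemma~\ref{lem:close} gives the result.

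For the second statement, take $p=2$ and a solution of \eqref{eq:lmi} with $g<1$. Let $P=\sum_jP_j$, and let $\|f\|_P$ be the norm of $P^{1/2}f$ in $\sL$. Then
\[
\|\cD f\|_P^2\le g^2\sum_j\|S_jf\|_{P_j}^2\le\frac{g^2e^{2bH}}{1-\eps}\|f\|_P^2.
\]
For small $b$, $\eps$ and $T$, the operator $\cD\cF$ is thus a uniform strict contraction. So $\Lambda$ and $\|\cQ\|_{\sL\to\sL}$ can be bounded independently of $T$. Choose $\Theta$ large, then $\eps$ and $T$ small, and apply Lemma~\ref{lem:close}.
\end{proof}

\section{The thresholds}\label{sec:thresholds}
\subsection{The limit of the thresholds}
The description of scaled norms by amplified spectral radii, used at the end of the next proof, goes back to \cite{BFT}. What we need in addition is that solvable groups suffice.

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{ass:irr}, $\lim_{d\to\infty}\gamma_d=\gamma_\infty$.
\end{proposition}

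\begin{proof}
Let $\gamma=\lim_d\gamma_d$. If \eqref{eq:lmi} holds and the $U_j$ are unitary, then $\sum_jD_j\otimes U_j$ has norm at most $g$ for the inner product given by $(\sum_jP_j)\otimes I$. Hence $\gamma\le\gamma_\infty$.

Conversely, take any $N\times N$ unitary matrices $U_j$ and $\delta>0$. Choose a finite $\delta$-net of the unitary group consisting of $\nu$ elements of finite order. Given registers $X$, triangular permutations $\sigma_j$ and a unitary-valued function $G$ on $X$, call
\[
G(q)\,U_j\,G(\sigma_j(q))^{-1}
\]
the \emph{defect} of the pair $(q,j)$. Call the pair \emph{bad} if its defect is farther than $\delta$ from $I$.

Start with one trivial register and $G=I$. At any stage, some element $R$ of the net is within $\delta$ of the defects of at least a fraction $1/\nu$ of the bad pairs. Append a register $l$, counted modulo the order of $R$. Let $\sigma_j$ increase it by one for these pairs and leave it unchanged otherwise. Replace $G(q)$ by $R^lG(q)$. The defects of the selected pairs are multiplied by $R^{-1}$, and all defects are conjugated by $R^l$. So the proportion of bad pairs is multiplied by at most $1-1/\nu$. After finitely many stages it is less than $\delta$.

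For each fixed word $w$ of length $k$, the average over $q\in X$ of $\tr(G(q)^*G(q^k))$ now equals $\tr U_w+O(\delta)$. This trace is a sum of $N^2$ products of an entry of $\overline{G(q)}$ and an entry of $G(q^k)$, and these entries are admissible weights. Apply Lemma~\ref{lem:paths} with $E=X$, and let $\delta\to0$. As the constant in that lemma does not depend on the number of registers, we get
\begin{equation}\label{eq:trace}
\Big|\tr\Big(\sum_jD_j\otimes U_j\Big)^k\Big|\le cN^2\gamma^k,\qquad k\ge1.
\end{equation}
This bound extends to contractions $U_j$. Indeed, fix their singular vectors and apply the maximum principle on the polydisc to the singular values.

Finally, let $0<g<\gamma_\infty$. Since \eqref{eq:lmi} is infeasible, separation from the cone of positive definite matrices yields a real $Y\ne0$, with block rows $Y_j$, such that
\[
g^2Y_jY_j^\top\preceq(DY)(DY)^\top,\qquad j=1,\dots,J.
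\]
Hence $gY_j=DYC_j$ for contractions $C_j$, and $DY\ne0$. It follows that $\sum_jD_j(DY)C_j=gDY$. So $g$ is an eigenvalue of $\sum_jD_j\otimes C_j^\top$, and \eqref{eq:trace} gives $g\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:limit}, the nondecreasing sequence $\gamma_d$ starts below one and tends to $\gamma_\infty$. This gives the two cases. The bounds are those of Propositions~\ref{prop:unstable} and~\ref{prop:stable}.
\end{proof}

\subsection{Every exponent occurs}

\begin{proposition}\label{prop:all}
For every $d\ge1$ there are an $m$ and a nonempty open set of tuples $(D_1,\dots,D_6)$ of real $m\times m$ matrices with $\gamma_d<1<\gamma_{d+1}$, for which the loop \eqref{eq:model} satisfies Assumptions~\ref{ass:frozen} and~\ref{ass:irr}.
\end{proposition}

\begin{proof}
Let $F$ be the free group on two generators, and take $\varpi\in F^{(d)}\setminus F^{(d+1)}$. Substituting $U_1^{-1}U_2$ and $U_1^{-1}U_3$ for the generators gives an expression
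\[
\varpi(U)=\prod_{i=1}^kU_{a_i}^{-1}U_{b_i},\qquad a_i,b_i\in\{1,2,3\}.
\]
It equals $I$ whenever $U_1,U_2,U_3$ generate a group of derived length at most $d$. The free solvable group $F/F^{(d+1)}$ is residually finite \cite{Gruenberg}. The regular representation of a suitable finite quotient, with $U_1^\circ=I$, therefore gives unitary matrices $U_1^\circ,U_2^\circ,U_3^\circ$ with $\varpi(U^\circ)\ne I$. They generate a group of derived length at most $d+1$.

Let $E_{i,l}$ be the $k\times k$ matrix units, with indices modulo $k$. Put $\varsigma_k=-1$ and $\varsigma_i=1$ otherwise. Define real matrices $X_1,X_2,X_3$ by
\[
X(U):=\sum_{j=1}^3X_j\otimes U_j=\sum_{i=1}^k\big(E_{i,i}\otimes U_{a_i}+\varsigma_iE_{i,i+1}\otimes U_{b_i}\big).
\]
Then $X(U)=\diag(U_{a_i})(I+Y)$, where $Y$ is a unitary cyclic block shift. The eigenvalues of $Y$ are the $k$th roots of the eigenvalues of $-\varpi(U)$. Thus $\|X(U)\|=2\cos(\pi/(2k))$ if $\varpi(U)=I$, and the norm is strictly larger otherwise. Choose $k_0>0$ with
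\[
2k_0\cos(\pi/(2k))<1<k_0\|X(U^\circ)\|,
\]
and put, for $j=1,2,3$,
\[
D_j=k_0\begin{bmatrix}0&X_j\\0&0\end{bmatrix},\qquad D_{j+3}=D_j^\top.
\]
For unitary $U_1,\dots,U_6$ we have
\[
\Big\|\sum_{j=1}^6D_j\otimes U_j\Big\|=k_0\max\big\{\|X(U_1,U_2,U_3)\|,\ \|X(U_4^*,U_5^*,U_6^*)\|\big\}.
\]
If the derived length is at most $d$, this equals $2k_0\cos(\pi/(2k))<1$. For $U_j=U_j^\circ$ and $U_{j+3}=(U_j^\circ)^*$ the matrix is Hermitian, so its spectral radius exceeds one. The uniform norm bound and the latter inequality both persist under small changes of the $D_j$. It remains to intersect this neighborhood with the open and dense set on which Assumption~\ref{ass:irr} holds, and to use Example~\ref{ex:three} for Assumption~\ref{ass:frozen}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Under Assumptions~\ref{ass:frozen} and~\ref{ass:irr}, and outside the critical cases, we have determined the exponent with which the drift margin of a filtered PID loop depends on the filter constant. For design there are two options. One can impose \eqref{eq:lmi} with $g<1$ on the derivative gain, and then the cut-off frequency may be arbitrarily high. If instead $\gamma_d<1<\gamma_{d+1}$, then tolerating a small drift rate $\eps$ limits the cut-off frequency to a multiple of $\eps^{-d}$, and this limit is attained up to a logarithmic factor.

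Several points remain open. We do not know whether the logarithmic factor or Assumption~\ref{ass:irr} can be removed, and we have not determined the exponent when some $\gamma_d$ equals one. The margin is a worst-case quantity, and the constants in our proofs are not optimized. Finally, any admissible tuple of unitary matrices bounds $\gamma_d$ from below, and \eqref{eq:lmi} bounds it from above, but we give no algorithm that computes $\gamma_d$ for $2\le d<\infty$.

\end{document}
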